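# On the Limits of Sparse and Symmetric Matrix Updating in Weighted Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toint reduced the sparse symmetric least change update in the Frobenius norm to one linear system of order $n$, and pointed out the value of an extension to weighted norms. We determine how far such an extension can go in the worst case, in terms of the condition number $\kappa$ of the weight. Ignoring the weight gives a correction within a factor $\kappa$ of the smallest one. A new procedure, based on one positive definite system of order $n$ and on inverses of principal submatrices of the weight, reduces the factor to $\sqrt\kappa$. Both exponents are thresholds when $\kappa$ may be polynomially large in $n$. For fixed $\delta>0$, guaranteeing $\kappa^{1-\delta}$ is as hard as solving a general sparse system of size proportional to $n$, even with at most 13 free elements per row. Guaranteeing $\kappa^{1/2-\delta}$ for all patterns is as hard as solving one of size proportional to $n^2/\log n$. We also prove, with no complexity assumption, that a formula based on one linear system with coefficients of bounded degree cannot lower the exponent $1/2$ for all patterns unless the system has order $\Omega(n^2/\log n)$.

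## 1. Introduction

Many quasi-Newton formulae are obtained by minimizing a weighted Frobenius norm

$$\|E\|_W=\|W^{1/2}EW^{1/2}\|_F$$

of the correction $E$ (see Greenstadt [4], Goldfarb [3], Dennis and Schnabel [2]). For full matrices the minimizer has rank at most two and is given explicitly, whatever the positive definite weight $W$.

Toint [14] solved the problem with sparsity conditions when $W$ is the identity or a diagonal matrix. His procedure replaces a large system, with one unknown for each free element, by a system of order $n$. He remarked that a procedure for general $W$ would be more valuable still, and showed by a $5\times5$ example that the form of his correction does not persist.

Later work has gone around this difficulty. Shanno [11] and Toint [15] project a full update onto the sparse constraints in the unweighted norm. Toint [16] found a particular family of nondiagonal weights for which one sparse system of order $n$ suffices. Steihaug [12] bounded the eigenvalues of the unweighted system after diagonal scaling, so that conjugate gradients solve it in $O(n)$ operations per digit when rows have bounded length. We know of no earlier lower bound for general weights, for either exact or approximate minimization.

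We measure a correction by the ratio of its norm to the least possible norm. The results are as follows, where $\delta>0$ is fixed and $\kappa$ may be polynomially large in $n$.

| Ratio | Sufficient to obtain it | Improving it by a factor $\kappa^{\delta}$ is as hard as |
|---|---|---|
| $\kappa$ | Toint's unweighted system | a general sparse system of size $\Theta(n)$, even for rows of bounded length |
| $\sqrt\kappa$ | the system (5), of order $n$ | a general sparse system of size $\Theta(n^2/\log n)$, for unrestricted patterns |

The last column consists of reductions, in the spirit of those of Kyng and Zhang [7] for other structured systems. The second reduction nearly squares the dimension. It shows that the large system which Toint eliminated comes back, up to a logarithm, as soon as one asks for an exponent below $1/2$. Each construction also gives an unconditional lower bound for a restricted class of procedures.

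Section 2 states the problem and the new procedure, which is justified in Section 3. Sections 4 and 5 contain the two constructions, and Section 6 draws the consequences for running times. Section 7 discusses their scope.

## 2. Problem Formulation and Updating Procedure

Let $J$ be a symmetric set of positions in an $n\times n$ matrix, containing the diagonal, and put $J_j=\{i:(i,j)\in J\}$. We write $Y_J$ for the matrix obtained from $Y$ by setting the elements outside $J$ to zero. Given vectors $x$ and $r\ne0$, a correction $E$ is *admissible* if

$$E=E^T,\qquad E=E_J,\qquad Ex=r. \tag{1}$$

In applications $r=y-Ax$, where $A$ is the matrix to be updated. As in Theorem 1 of [14], we assume that $x$ does not vanish identically on any $J_j$. All our examples satisfy this assumption.

Let $W$ be symmetric and positive definite, with spectral condition number $\kappa$. The *ratio* of an admissible correction is

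$$\rho(E)=\frac{\|E\|_W}{\min\{\|F\|_W: F\text{ admissible}\}}. \tag{2}$$

Throughout, $I$ is an identity matrix, $e_j$ is a coordinate vector, vector norms are Euclidean, and $\langle Y,Z\rangle=\operatorname{tr}Y^TZ$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

The procedure is the following. For each $j$, invert the principal submatrix of $W$ on $J_j$, and extend the inverse by zeros to an $n\times n$ matrix $G_j$. Form

$$H_j=x_jI+xe_j^T, \tag{3}$$

$$Q_W=\frac12\sum_{j=1}^n H_j^TG_jH_j, \tag{4}$$

and solve

$$Q_W\lambda=r. \tag{5}$$

The correction is

$$E=\tfrac12(V+V^T),\qquad\text{where } Ve_j=G_j(x_j\lambda+\lambda_jx). \tag{6}$$

The $j$th term of (4) is supported on $J_j\times J_j$. Apart from the inversions and the solution of (5), the work is therefore $O(\sum_j|J_j|^2)$. For $W=I$ one recovers the correction $(\lambda x^T+x\lambda^T)_J$ of [14], which we call Toint's correction.

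## 3. Justification of the Procedure

A norm weighted on one side only separates into columns, much as Schubert's nonsymmetric problem [10] separates into rows. The procedure uses this to take account of one of the two factors $W^{1/2}$.

**THEOREM 1.** *The matrix $Q_W$ is positive definite, the correction (6) is admissible, and*

$$\rho(E)\le\tfrac12(\kappa^{1/2}+\kappa^{-1/2}). \tag{7}$$

*Toint's correction has ratio at most $\frac12(\kappa+\kappa^{-1})$.*

*Proof.* Let $\mathcal M$ be the space of all matrices supported on $J$, and $\mathcal S$ its subspace of symmetric matrices. Let $\mathcal G$ be the operator on $\mathcal M$ that multiplies the $j$th column by $G_j$, for each $j$. It is the inverse of the positive definite operator $Y\mapsto(WY)_J$.

Put $Z(z)=(zx^T+xz^T)_J$. Then $V=\mathcal GZ(\lambda)$, and for every $z$,

$$z^TEx=\tfrac12\langle Z(z),\mathcal GZ(\lambda)\rangle=z^TQ_W\lambda. \tag{8}$$

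The map $Z$ is injective, by the argument of [14]. Indeed, if $Z(z)=0$ and $z_j\ne0$, then $x_j=0$, and hence $x$ vanishes on $J_j$. Thus (8) proves positive definiteness and admissibility.

Define $\mathcal WY=(WYW)_J$ on $\mathcal M$, and let $\alpha$ and $\beta$ be the least and greatest eigenvalues of $W$. Since

$$\alpha\operatorname{tr}(Y^TWY)\le\operatorname{tr}(Y^TWYW)\le\beta\operatorname{tr}(Y^TWY),$$

inversion gives $\alpha\mathcal W^{-1}\preceq\mathcal G\preceq\beta\mathcal W^{-1}$. The operator $\mathcal W$ leaves $\mathcal S$ invariant. Let $\mathcal H$ be the inverse of the compression of $\mathcal G$ to $\mathcal S$. Then the operator

$$\mathcal K=\mathcal H^{-1/2}\mathcal W\mathcal H^{-1/2}$$

on $\mathcal S$ has condition number at most $\kappa$.

Equation (6) says that $\mathcal HE=Z(\lambda)$. Therefore $\langle\mathcal HE,F\rangle=2\lambda^Tr$ for every admissible $F$, and

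$$\langle\mathcal HE,E\rangle^2=\langle\mathcal HE,F\rangle^2\le\langle\mathcal HE,\mathcal W^{-1}\mathcal HE\rangle\,\|F\|_W^2. \tag{9}$$

The Kantorovich inequality [5] states that

$$\langle Y,\mathcal KY\rangle\langle Y,\mathcal K^{-1}Y\rangle\le\frac{(\kappa+1)^2}{4\kappa}\langle Y,Y\rangle^2.$$

Taking $Y=\mathcal H^{1/2}E$ and using (9), we obtain (7). For Toint's correction the same argument applies with $\mathcal H$ the identity, and $\mathcal K=\mathcal W$ then has condition number at most $\kappa^2$. ∎

## 4. The Cost of Improving on the Ratio $\kappa$

Call a system $Ba=e_1$ *elementary* if the elements of $B$ are $0$ or $\pm1$, each row has one, two or three nonzeros, and each column has two or three. The matrix may be rectangular. Section 6 shows that every integer system can be put in this form.

**THEOREM 2.** *Given an elementary system with $N$ unknowns and a number $\kappa>1$, one can construct in $O(N)$ operations an updating problem of order $n=O(N)$ with the following properties.*

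1. *Each row has at most 13 free positions, and $x\in\{0,1\}^n$.*
2. *The weight is block diagonal, with blocks of order at most 16, and its eigenvalues are $1$ and $\kappa$.*
3. *There is a linear map $E\mapsto a(E)$, computable in $O(N)$ operations, such that, if $Ba^*=e_1$, every admissible $E$ satisfies*

$$\|Ba(E)-e_1\|\le C\,\frac{\rho(E)}{\kappa}\,\|a^*\|. \tag{10}$$

*Proof.* We first construct a problem with no free diagonal elements, and then double each index in order to restore the diagonal. The symbol $\sigma$ ranges over $\pm1$.

*The indices.* Let column $g$ of $B$ have $k_g$ nonzeros, numbered by $i$ modulo $k_g$. To the unknown $g$ we assign the group of indices $R(g,i,\sigma)$. To the equation $h$ we assign the group consisting of the indices $S(h,\sigma)$ and the indices $T(h,g,\sigma)$ for which $B_{hg}\ne0$. These groups have at most six and eight members, respectively.

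Each group carries a vector that vanishes outside it. For the unknown $g$, the vector $v_g$ equals $\sigma$ at $R(g,i,\sigma)$. For the equation $h$, the vector $w_h$ equals $1$ at the indices $S$ and $-1$ at the indices $T$. Let $P_0$ be the orthogonal projector onto the span of all the $v_g$ and $w_h$.

Let $x_0$ equal $1$ at the indices $R$ and $S$, and $0$ at the indices $T$. Let $r_0$ equal $2\sigma$ at $S(1,\sigma)$, and $0$ elsewhere.

*The pattern.* Suppose that $\beta=B_{hg}$ is the $i$th nonzero of column $g$. We put the following eight positions, and their transposes, in a pattern $J_0$. The table also names the corresponding elements of a symmetric matrix $F$ supported on $J_0$, and defines a particular such matrix $F^*$.

| Row | Column | Element of $F$ | Element of $F^*$ |
|---|---|---|---|
| $R(g,i,\sigma)$ | $S(h,\beta\sigma)$ | $p_\sigma$ | $\sigma a_g^*$ |
| $R(g,i+1,\sigma)$ | $S(h,-\beta\sigma)$ | $q_\sigma$ | $-\sigma a_g^*$ |
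| $R(g,i,\sigma)$ | $T(h,g,\sigma)$ | $p'_\sigma$ | $\sigma a_g^*$ |
| $R(g,i+1,\sigma)$ | $T(h,g,\sigma)$ | $q'_\sigma$ | $-\sigma a_g^*$ |

The components of $F^*x_0$ at the indices $R$ and $T$ are $\sigma a_g^*-\sigma a_g^*=0$. The component at $S(h,\sigma)$ is $2\sigma(Ba^*)_h$. For $F^*$ we also have $\sigma p_\sigma=\sigma p'_\sigma=a_g^*$ and $\sigma q_\sigma=\sigma q'_\sigma=-a_g^*$, which gives $v_g^TF^*=0$. The equalities $p_\sigma=p'_\sigma$ and $q_\sigma=q'_\sigma$ give $w_h^TF^*=0$. Hence

$$F^*x_0=r_0,\qquad P_0F^*=0,\qquad\|F^*\|_F^2\le48\|a^*\|^2. \tag{11}$$

*Doubling.* Replace each index by two copies. Let $J$ consist of the diagonal and of a full $2\times2$ block for each position of $J_0$. With $u=(1,1)^T/\sqrt2$ and $u'=(1,-1)^T/\sqrt2$, define

$$x=\sqrt2\,x_0\otimes u,\qquad r=\sqrt2\,r_0\otimes u,$$

$$P=P_0\otimes uu^T+I\otimes u'u'^T,\qquad W=I+(\kappa-1)P.$$

The matrix $P$ is an orthogonal projector, and a row of $J_0$ has at most six positions. This gives properties 1 and 2. The standing assumption on $x$ holds because each index $T$ is adjacent to an index $R$.

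By (11), the matrix $F^*\otimes uu^T$ is admissible and is annihilated by $P$. Its weighted norm is therefore $\|F^*\|_F$. Every admissible $E$ satisfies $\|E\|_W\ge\kappa\|PEP\|_F$, and so

$$\eta:=\|PEP\|_F\le\sqrt{48}\,\frac{\rho(E)}{\kappa}\|a^*\|. \tag{12}$$

*Recovery of the solution.* Write

$$(I\otimes u)^TE(I\otimes u)=F+\Delta,$$

where $F$ is supported on $J_0$ and $\Delta$ is diagonal. Then $(F+\Delta)x_0=r_0$. The position joining the two copies of an index is not in $J$, so $\Delta$ is also the diagonal part of $(I\otimes u')^TE(I\otimes u')$. Consequently

$$\|\Delta\|_F^2+\|P_0(F+\Delta)P_0\|_F^2\le\eta^2. \tag{13}$$

Put $s=Fx_0-r_0=-\Delta x_0$ and $\theta_{hg}=v_g^TFw_h$. Since the groups are disjoint and have bounded size, (13) gives

$$\|s\|^2+\sum_{h,g}\theta_{hg}^2\le C\eta^2. \tag{14}$$

For the $i$th nonzero $B_{hg}$ of column $g$, let $\phi_{gi}=p_{1}-p_{-1}$ and $\psi_{gi}=q_{1}-q_{-1}$. The table yields

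$$\phi_{gi}+\psi_{gi}=\theta_{hg}+\sum_\sigma\sigma s_{T(h,g,\sigma)}, \tag{15}$$

$$\phi_{gi}+\psi_{g,i-1}=\sum_\sigma\sigma s_{R(g,i,\sigma)}, \tag{16}$$

$$\sum_{g:B_{hg}\ne0}B_{hg}(\phi_{gi}-\psi_{gi})-4(e_1)_h=\sum_\sigma\sigma s_{S(h,\sigma)}. \tag{17}$$

In (17), $i$ is the number of $B_{hg}$ within its column.

Define $a_g(E)=\phi_{g1}/2$. Let $\eta_g$ be the sum of the moduli of the right-hand sides of the equations (15) and (16) that belong to $g$. There are at most six of them, so $\sum_g\eta_g^2\le C\eta^2$ by (14). Using (15) and (16) alternately, we find

$$|\phi_{gi}-2a_g|\le\eta_g,\qquad|\psi_{gi}+2a_g|\le\eta_g.$$

Substitution in (17) gives

$$4\,|(Ba-e_1)_h|\le\sum_\sigma|s_{S(h,\sigma)}|+2\sum_{g:B_{hg}\ne0}\eta_g.$$

Rows and columns of $B$ have at most three nonzeros, so $\|Ba-e_1\|\le C\eta$. Together with (12), this proves (10). ∎

The chain argument familiar from the theory of first order methods [8] now gives an unconditional bound. Measure distances in the graph that joins $i$ to $j$ when $(i,j)\in J$ or $W_{ij}\ne0$.

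**COROLLARY 1.** *For every $\kappa>1$ and integer $t\ge1$ there is a problem with properties 1 and 2 for which the following holds. Every admissible correction whose nonzero rows lie within distance $t$ of the support of $r$ has ratio at least $c\kappa/t$.*

*Proof.* Take $N=t+2$ and the equations $a_1=1$ and $a_g-a_{g+1}=0$ for $g<N$, the last being written twice. The solution has norm $\sqrt N$.

An edge of the graph either stays within a group or joins the group of an equation to that of one of its unknowns. The group of the last unknown is therefore at distance more than $t$ from the support of $r$, and $a_N(E)=0$. A signed sum of $N$ residuals then equals $-1$, so $\|Ba(E)-e_1\|\ge N^{-1/2}$. Now apply (10). ∎

Thus an iteration that starts from the support of $r$, and spreads by a bounded distance at each step, needs $\Omega(\kappa)$ steps in the worst case to produce an admissible correction of bounded ratio.

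## 5. The Cost of Improving on the Ratio $\sqrt\kappa$

We now place a system with nearly $n^2$ unknowns inside an updating problem of order $n$. The system is stored entirely in the sparsity pattern.

We allow the elements of $B$ to be $0$, $1$ or $\xi$, where $\xi\in[-2,2]$ is a parameter. An element marked $\xi$ counts as a nonzero whatever its value. Elementary systems correspond to $\xi=-1$.

**THEOREM 3.** *Let $N\ge2$, $0<\varepsilon<1$ and $|\xi|\le2$. There are a weight $W$ and vectors $x,r$ of order $n=O(\sqrt{N\log N})$, depending only on these numbers, with the following properties.*

1. *Both $W$ and $W^{-1}$ have at most $C$ nonzeros per row, and $c/\varepsilon\le\kappa\le C/\varepsilon$.*
2. *Let $B$ have $N$ columns, elements $0$, $1$ or $\xi$, no zero row, and at most three nonzeros in each row and column. In $O(N\log N)$ operations one can construct a pattern $J$ and select $N$ of its positions so that the following holds. If $Ba^*=e_1$ and $E$ is admissible, the vector $a(E)$ of the selected elements satisfies*

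$$\|Ba(E)-e_1\|\le C\log N\,\frac{\rho(E)}{\sqrt\kappa}\,\|a^*\|. \tag{18}$$

We use the routing theorem of Beneš [1] in the following form. *Every permutation of $\{0,1\}^s$ is a product of $2s-1$ permutations, each of which alters only one coordinate, these coordinates being $1,2,\ldots,s,\ldots,2,1$ in turn. The factors can be found in $O(s2^s)$ operations.*

To recall the argument, join each word to its image after deleting the first coordinate of both. The resulting bipartite multigraph is 2-regular, so its edges can be properly coloured with two colours. The first factor sets the first coordinate equal to the colour. Each colour class is then treated recursively, and the last factor corrects the first coordinate.

*Proof of Theorem 3.* Put

$$k=\lceil\log_4N\rceil+1,\qquad\mu=\lceil2\sqrt k\,\rceil,\qquad\Lambda=4\mu(\mu+1).$$

Then $16k\le\Lambda\le C\log N$.

*Two graphs.* A *move* on a word $w\in\{0,1\}^k$ leaves it unchanged, flips its first bit, or rotates it one place to the left or right. Let $\Gamma_1$ and $\Gamma_2$ have vertex sets

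$$\mathbb Z_{2\mu}\times\{0,1\}^k\quad\text{and}\quad\mathbb Z_{2\mu+2}\times\{0,1\}^k.$$

In each graph there is an arc from $(s,w)$ to $(s+1,\hat w)$ whenever a move takes $w$ to $\hat w$. Both graphs have bounded degree and $O(\sqrt{N\log N})$ vertices.

A *node* is a pair consisting of a vertex of $\Gamma_1$ and a vertex of $\Gamma_2$. An *edge* between nodes advances one component along an arc and fixes the other. *Layer* $\ell$ consists of the nodes

$$\big((\lceil\ell/2\rceil,w),\ (\lfloor\ell/2\rfloor,w')\big),\qquad w,w'\in\{0,1\}^k.$$

Both moduli are even, so a layer determines the parity of $\ell$. Their least common multiple is $\Lambda/2$. Hence layers $0,\ldots,\Lambda-1$ are disjoint, and layer $\Lambda$ is layer $0$. Steps from one layer to the next advance the two components alternately.

*Routing.* We claim that, for every permutation $\pi$ of layer $0$, there are paths through the successive layers from each node $\tau$ to $\pi(\tau)$, with disjoint interiors.

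Apply Beneš's theorem to the $2k$ bits of $(w,w')$. As in the shuffle-exchange network [13], a factor is carried out by rotating the relevant word to bring the required bit to the front, and then flipping that bit where necessary. In the order $1,\ldots,2k,\ldots,1$, each factor needs at most one rotation, and the rotations cancel at the end. Each factor thus takes at most four steps, and all of them take fewer than $16k$. The remaining steps leave the words unchanged. Every step acts bijectively on the pairs $(w,w')$, which proves the claim.

*The weight.* For $w\in\{0,1\}^{k-2}$, call the vertices $(0,w00)$, $(0,w01)$, $(0,w10)$ of $\Gamma_1$ a *triple*. For $\nu=1,2$ we define $L_\nu=[\,I\ \ K_\nu\,]$, with rows indexed by the vertices of $\Gamma_\nu$. The columns of $K_\nu$ are as follows.

- Both matrices have a column $e_{\hat v}-e_v$ for each arc from $v$ to $\hat v$.
- For each triple, $K_1$ has the 27 columns supported on that triple with elements $0$, $1$ or $\xi$.
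- The matrix $K_2$ has one further column, with index $f$, equal to the coordinate vector of the vertex $(0,1\cdots1)$.

Let $o$ be the index of the column of the identity part of $L_1$ that belongs to the vertex $(0,1\cdots1)$. This vertex is in no triple. Put

$$U_\nu=\begin{bmatrix}I&K_\nu\\0&I\end{bmatrix},\qquad W_\nu=U_\nu^T\begin{bmatrix}I&0\\0&\varepsilon I\end{bmatrix}U_\nu,\qquad W=\operatorname{diag}(W_1,W_2,I). \tag{19}$$

The last block has one index $i'$ for each index $i\ne o$ of the first two blocks. Define

$$x=e_f+\sum_{i\ne o}e_{i'},\qquad r=-e_o.$$

The inverse of $U_\nu$ is obtained by changing the sign of $K_\nu$. Both matrices have bounded elements and a bounded number of nonzeros in each row and column, and hence bounded norms. Property 1 follows.

*The pattern.* The set $J$ consists of the diagonal, the positions $(i,i')$, certain positions of the $(1,2)$ block, and their transposes. Denote the $(1,2)$ block of $E$ by $X$, and put

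$$Y=L_1XL_2^T.$$

The elements of $Y$ are indexed by nodes. We make three kinds of position of $X$ free.

(a) The position $(o,f)$ is free. Together with the positions $(i,i')$, it ensures the standing assumption on $x$. Row $o$ of $Ex=r$ reads $X_{of}=-1$. This contributes $-1$ to $Y$ at one node of layer $0$, which we call a *terminal of equation 1*.

(b) A *cell* is the set of three nodes formed from a triple of $\Gamma_1$ and a vertex $(0,w')$ of $\Gamma_2$. There are $4^{k-1}\ge N$ disjoint cells, and none contains the node in (a). Give each unknown $g$ its own cell. Choose the column of $K_1$ on this triple that lists the nonzeros of column $g$ of $B$, padded with zeros. Pair it with the identity column of $L_2$ belonging to $(0,w')$, and make this position free. Its element is $a_g(E)$. For each nonzero $B_{hg}$, it contributes $B_{hg}a_g(E)$ to $Y$ at a separate node, which we call a *terminal of equation $h$*.

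(c) Each equation $h$ has at most four terminals. List them as $\tau_1,\tau_2,\ldots$, and choose one permutation $\pi$ of layer $0$ that takes each terminal to its successor, if it has one. Route $\pi$, and retain only the paths from terminals to their successors. For each $h$ these form a path $\Pi_h$ through the terminals of equation $h$, with at most $3\Lambda$ edges. The paths $\Pi_h$ are pairwise disjoint.

Each edge of these paths corresponds to a position of $X$, which pairs an arc column with an identity column. We make these positions free. Such an element contributes its value to $Y$ at one end of the edge, and the opposite value at the other end.

The construction takes $O(4^k\Lambda)=O(N\log N)$ operations.

*The estimate.* Let $E$ be admissible. The contributions of the edges cancel in a sum over $\Pi_h$, so

$$\sum_{\tau\in\Pi_h}Y_\tau=(Ba(E)-e_1)_h.$$

Also $Y$ is the leading block of $U_1XU_2^T$, so (19) gives $\|E\|_W^2\ge2\|Y\|_F^2$. By the Cauchy–Schwarz inequality,

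$$\|Ba(E)-e_1\|^2\le(3\Lambda+1)\|Y\|_F^2\le C\Lambda\|E\|_W^2. \tag{20}$$

Next we construct a correction of small norm. Put $-1$ in position (a) and $a^*$ in the positions (b). The contributions at the terminals of each $\Pi_h$ sum to zero. We can therefore make $Y=0$ by giving each edge, with the appropriate sign, the sum of the contributions that precede it on its path. Since $1=\|Ba^*\|\le6\|a^*\|$, the resulting block $X^*$ satisfies

$$\|X^*\|_F^2\le C\Lambda(1+\|a^*\|^2)\le C\Lambda\|a^*\|^2.$$

Let $E^*$ have the blocks $X^*$ and $X^{*T}$, and zeros elsewhere. Column $f$ of $X^*$ has only the element $-1$, so $E^*$ is admissible. The leading block of $U_1X^*U_2^T$ vanishes. The squared norms of its other blocks enter $\|E^*\|_W^2$ with a factor $\varepsilon$ or $\varepsilon^2$. Hence

$$\|E^*\|_W^2\le2\varepsilon\|U_1X^*U_2^T\|_F^2\le C\varepsilon\Lambda\|a^*\|^2. \tag{21}$$

Inequality (18) follows from (20), (21) and $\|E\|_W\le\rho(E)\|E^*\|_W$. ∎

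We use this construction to exclude any direct analogue of Toint's formulae. Fix $J$, $x$ and $r$. A *formula of dimension $m\ge1$ and degree $d\ge1$* expresses each element of $E$ as

$$z_0+z^TQ^{-1}z'. \tag{22}$$

Here $Q$ has order $m$, and $z_0$ and all elements of $z$, $z'$ and $Q$ are polynomials of degree at most $d$ in the elements of $W$, $W^{-1}$ and $G_1,\ldots,G_n$. The coefficients of these polynomials are arbitrary, and $Q$ need not be sparse or symmetric.

Toint's formula for diagonal weights has $m=n$ and $d=2$. The procedure of Section 2 has $m=n$ and $d=1$. The normal equations on the affine space (1) give the exact minimizer with $m\le n^2$ and $d=2$.

**THEOREM 4.** *For every sufficiently large $n$ there are $J$, $x$ and $r$ of order $n$ with the following property. For each $0<\varepsilon<1$ there is a family of weights, satisfying property 1 of Theorem 3, such that any formula with*

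$$md\le c\,n^2/\log n$$

*that is defined and admissible throughout the family has*

$$\rho(E)\ge c\,n^{-6}\sqrt\kappa \tag{23}$$

*for some weight in the family. The formula may depend on $\varepsilon$.*

Letting $\varepsilon\to0$, we see that no such formula has ratio $O(\kappa^{1/2-\delta})$, even with a constant depending on $n$.

*Proof.* Choose $N$ of order $n^2/\log n$ so that the construction of Theorem 3 has order at most $n$. Pad it to order $n$ with isolated indices having $W_{ii}=x_i=1$ and $r_i=0$. Let $B$ be the lower triangular Toeplitz matrix of order $N$ with first column $(1,\xi,1,0,\ldots,0)^T$. The family is obtained by letting $\xi$ run through $[-2,2]$. The data $J$, $x$ and $r$ depend on neither $\xi$ nor $\varepsilon$.

We first bound degrees in $\xi$, with $\varepsilon$ fixed. By (19), the elements of $W$ and $W^{-1}$ are polynomials of degree at most two.

Consider the principal submatrix of $W$ on $J_j$. Unless $j$ is an identity column of $L_2$, it depends on $\xi$ only through a block of order one. If $j$ is such a column, the indices of $J_j$ in the first block are arc columns and triple columns. The arcs are pairwise vertex disjoint, because each node lies on at most one retained edge that advances its first component. The triples are disjoint, and each arc meets at most one of them.

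Thus every block that depends on $\xi$ is $\varepsilon I$ plus the Gram matrix of one triple column and at most three arc columns. As functions of $\xi$, there are at most $C$ different such blocks. Let $D(\xi)$ be the product of their determinants. It is positive on $[-2,2]$ and has degree at most $C$. Every element of $W$, $W^{-1}$ or $G_j$, multiplied by $D$, is a polynomial of degree at most $C$.

Now (22) gives

$$a_N(E)=\frac{1}{\det Q}\det\begin{bmatrix}Q&z'\\-z^T&z_0\end{bmatrix}.$$

The second determinant, multiplied by $D^{d(m+1)}$, is a polynomial of degree at most $Cd(m+1)$. Hence $a_N(E)$ is a continuous function on $[-2,2]$ that either vanishes identically or has at most $Cd(m+1)$ zeros. For a suitable constant in the hypothesis, this number is less than $N-1$.

For $\xi=-2\cos\theta$, the solution of $Ba^*=e_1$ is given by the Chebyshev polynomials of the second kind:

$$a_g^*=\frac{\sin g\theta}{\sin\theta}.$$

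At the $N$ points $\theta=(2j-1)\pi/(2N)$, $j=1,\ldots,N$, the number $a_N^*$ alternates in sign and has modulus at least one. The function $a_N(E)$ cannot follow all these signs. At one of these points, therefore, $|a_N(E)-a_N^*|\ge1$.

The nonzero elements of $B^{-1}$ are among the $a_g^*$, and $|a_g^*|\le N$. At that point (18) gives

$$1\le N^{3/2}\|Ba(E)-e_1\|\le CN^3\log N\,\frac{\rho(E)}{\sqrt\kappa},$$

which implies (23). ∎

## 6. Consequences for Running Times

By the *general sparse problem of size $N$* we mean the following. We are given an integer system $Mu=b$, with $b\ne0$, having $N$ nonzero coefficients of polynomial magnitude. It is known to have a solution of polynomial norm. We must find $u$ such that $\|Mu-b\|$ is below a prescribed inverse polynomial. All the polynomials are in $N$, and are fixed but arbitrary.

The next lemma is the usual reduction by binary expansion (compare [7]).

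**LEMMA.** *The general sparse problem of size $N$ reduces, in $O(N\log N)$ operations, to the same problem for an elementary system with $O(N\log N)$ unknowns.*

*Proof.* Discard empty equations and unused unknowns. Let all coefficients have modulus less than $2^\ell$, where $\ell=O(\log N)$. Introduce an unknown $u_0$. Compute $Mu-bu_0$ by doubling each input repeatedly, and then adding or subtracting in each row the multiples prescribed by the binary digits of the coefficients.

After inserting copies, this program has $O(N\ell)$ instructions of the form $w=\pm v$ or $w=\pm v\pm v'$, with $v$ and $v'$ distinct, and each quantity is used at most twice. Take as equations $u_0=1$, the instructions, and the vanishing of the outputs. Every unknown occurs at most three times. If an unknown $v$ occurs only once, introduce a new unknown $v'$ and write $v-v'=0$ twice. The system is now elementary.

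A solution $u$ of polynomial norm extends to a solution of polynomial norm. Conversely, the number of paths in the program from an input to an output is the modulus of the corresponding coefficient. Hence fewer than $2^\ell$ paths lead from any quantity to any output. A residual in one equation therefore contributes at most $2^\ell$ times its modulus to each component of $Mu-b$, and so $\|Mu-b\|\le N^{O(1)}\|Ba-e_1\|$. ∎

**COROLLARY 2.** *Fix $\delta>0$, and let $\widetilde O$ suppress powers of $\log N$.*

1. *Suppose that an admissible correction of ratio at most $n^{O(1)}\kappa^{1-\delta}$ can be found in $O(n^\gamma)$ operations, $\gamma\ge1$, for the problems of Theorem 2. Then the general sparse problem can be solved in $\widetilde O(N^\gamma)$ operations.*
2. *Suppose that an admissible correction of ratio at most $n^{O(1)}\kappa^{1/2-\delta}$ can be found in $O(n^\gamma)$ operations, $\gamma\ge2$, for the problems of Theorem 3. Then the general sparse problem can be solved in $\widetilde O(N^{\gamma/2})$ operations.*

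*It suffices that the assumed running time hold for each fixed polynomial bound on $\kappa$, and for rational data of $O(\log n)$ bits.*

*Proof.* Apply the lemma, followed by Theorem 2 or by Theorem 3 with $\xi=-1$. By (10) or (18), the residual of the recovered vector is at most $N^{O(1)}\kappa^{-\delta}$. Take $\kappa$, or $1/\varepsilon$, to be a sufficiently large fixed integer power of $N$. ∎

The best bounds we know for the general sparse problem are quadratic in $N$, up to logarithms. They are given by conjugate gradients in exact arithmetic, and by Kelner [6] in bit operations, following the work of Peng and Vempala [9]. Any $\gamma<2$ in part 1, or any $\gamma<4$ in part 2, would improve on them.

By comparison, the ratio $\sqrt\kappa$ needs at most $n+1$ inversions of order at most $n$ and $O(n^3)$ further operations. With fast matrix multiplication this is $O(n^{3.38})$ arithmetic operations for every pattern. For rows of bounded length it needs $O(n)$ operations and one sparse system of size $O(n)$, which is the kind of task that part 1 shows to be unavoidable.

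## 7. Additional Remarks

Both orders of growth in Theorem 1 are attained. For the new procedure this follows from Theorem 4. For Toint's correction, take any consistent system in Theorem 2. The correction does not depend on $\kappa$, and by symmetry its multipliers agree on the two copies of each index. If the matrix $\Delta$ in (13) were zero, then $\lambda$ would vanish on the support of $x$, which contains that of $r$. This would give $\|E\|_F^2=2\lambda^Tr=0$, a contradiction. Thus $\Delta\ne0$, and (12) and (13) show that the ratio grows linearly with $\kappa$.

The weight leading to the DFP formula satisfies $Wy=x$. This condition alone does not avoid our examples. In each of them one may set $y=W^{-1}x$ and choose a symmetric $A$ supported on $J$ with $Ax=y-r$, which is possible by Theorem 1. We do not claim that this $A$ is positive definite.

The patterns of Theorem 3 may have of the order of $n^2$ free positions. Sparser examples follow by padding with isolated indices. For $n\le s\le n^2$, a problem of order $n$ with $O(s)$ free positions can hold an elementary system with $\Omega(s/\log n)$ unknowns.

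All the lower bounds concern the worst case over patterns and weights. They do not exclude better results for band patterns, or for special weights such as those of [16]. Corollary 2 gives lower bounds on running time only relative to the general sparse problem. Corollary 1 and Theorem 4 are unconditional, but apply to the classes of procedures stated in them.

## 8. Conclusion

Toint's reduction to a system of order $n$ extends to every positive definite weight at the price of a factor $\sqrt\kappa$ in the size of the correction. The exponent $1/2$ is the best possible, over all patterns, for formulae of bounded degree and dimension $o(n^2/\log n)$. Any algorithm that guarantees a smaller exponent can solve general sparse systems with nearly $n^2$ unknowns. For rows of bounded length, any exponent below that of the unweighted update already requires the ability to solve general sparse systems with nearly $n$ unknowns.
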